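# EXACT MINIMUM CUTS WITH POOLING: THREE ROUNDS OF MESSAGE PASSING ARE NECESSARY AND SUFFICIENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hybrid graph networks alternate message passing with global pooling. We determine how much message passing such a network needs to compute an exact minimum cut of a weighted graph on $n$ nodes. Up to logarithmic factors, the optimal embedding size is $n$ bits for one round, $\sqrt n$ bits for two rounds, and constant for three rounds. These bounds do not depend on the diameter or the degrees. Two rounds need polynomially large embeddings even on unweighted graphs. The results settle the round complexity of minimum cut in the broadcast congested clique with polylogarithmic bandwidth. They also settle the pass complexity of weighted minimum cut in insertion-only semi-streaming, where the best previous algorithm made $O(\log n)$ passes. Three passes suffice, deterministically, while the optimal space for two passes is $\tilde\Theta(n^{3/2})$.

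## 1 INTRODUCTION

A message passing network that computes minimum cuts must have polynomial depth or polynomial width (Loukas, 2020). The GNN$^+$ architecture of Anonymous (2020) aims to avoid such barriers by placing global pooling between blocks of message passing, with designs taken from sketching and parallel algorithms. Its minimum cut network has $O(\log n)$ blocks, each running a breadth first search. The stated depth is $O(D\log^2 n)$ on graphs of diameter $D$, and the embeddings grow with the degree. Correctness rests on a random contraction that is guaranteed to succeed only with probability about $1/n^2$. This leaves a basic question about hybrid architectures open: *once pooling is available, how many rounds of message passing does an exact minimum cut require?*

One round is known to suffice for a $(1+\epsilon)$-approximation (Ahn et al., 2012b). However, an approximation can leave $\Theta(n^2)$ cuts that look equally good, and small embeddings cannot evaluate them all. Existing exact algorithms for weighted graphs search through the candidates in a logarithmic number of adaptive stages. We show that this search is unnecessary.

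**Model for Hybrid Networks.** The input is an undirected graph $G=(V,E,w)$ with $V=[n]$ and integer weights in $[1,W]$. In round $t$ the network computes, for every node $v$,

$$x_v^{(t)}=\mathrm{POOL}_t\big(v,\ (a_u^{(t')})_{u\in V,\ t'<t}\big),\tag{1}$$

$$a_v^{(t)}=\mathrm{AGGREGATE}_t\big(x_v^{(t)},\ \{(x_u^{(t)},w_{uv}):u\in N(v)\}\big).\tag{2}$$

A last pooling step produces the output. All maps may depend on a shared random seed. The network has *width* $B$ if every $x_v^{(t)}$ and $a_v^{(t)}$ has at most $B$ bits. Pooling never sees the edges, so a round is the only way to read the graph.

Our lower bounds hold in a stronger model, in which each node sees its weighted neighbor list and all earlier outputs $a_u^{(t')}$. This is the *broadcast congested clique* with bandwidth $B$, also called adaptive distributed sketching. The notation $\tilde O$ and $\tilde\Theta$ hides powers of $\log(nW)$.

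**Overview of Results.** Our main result is a network with a constant number of rounds.

**Theorem 1 (Informal Theorem).** *A three-round network of polylogarithmic width finds the exact minimum cut value, and all minimum cuts, of any connected weighted graph.*

The third round cannot be removed, and we determine the cost of doing without it.

**Theorem 2 (Informal Theorem).** *The optimal width of a two-round network for exact minimum cut is $\tilde\Theta(\sqrt n)$. Width $n^{\Omega(1)}$ is needed even on unweighted graphs.*

**Graph Streams.** The same arguments apply when the edges arrive in a stream.

**Theorem 3 (Informal Theorem).** *Exact weighted minimum cut has a deterministic three-pass algorithm with $\tilde O(n)$ bits of memory. The optimal memory for two passes is $\tilde\Theta(n^{3/2})$.*

| Rounds or passes | Width | Streaming memory |
|---|---|---|
| 1 | $\tilde\Theta(n)$ | $\tilde\Theta(n^2)$ |
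| 2 | $\tilde\Theta(\sqrt n)$ | $\tilde\Theta(n^{3/2})$ |
| 3 | $\tilde O(1)$ | $\tilde O(n)$ |

Table 1: Exact minimum cut with polynomially bounded weights. The first row follows from the argument of Zelke (2011). To our knowledge the other two rows are new.

**Main Idea.** We write the value of each candidate cut as a part that is known exactly plus a nonnegative *remainder*. The remainder is chosen so that, when two candidates cross, one of them has a remainder of at most a constant times their excess over the optimum. Estimating remainders with small *relative* error therefore suffices to discard one member of every crossing pair whose remainders have the same order of magnitude. At each relevant order of magnitude the survivors are nested, and nested cuts can be evaluated exactly in one round.

**Scope.** We count rounds and embedding bits. Our pooling maps run in polynomial time, but they are not the small weight-shared perceptrons of Anonymous (2020), and we claim no parameter count or generalization bound. Our second round is not a linear sketch, so Theorem 3 does not cover edge deletions.

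## 2 RELATED WORK

Ahn et al. (2012a,b) introduced graph sketches that each node computes from its own edges. With polylogarithmic width, one round yields connectivity, a cut sparsifier or a spectral sparsifier (Kapralov et al., 2014). Filtser et al. (2021) discuss the per-node form of these results. The edge connectivity $\lambda$ of an unweighted graph can be found exactly in one round with width $\tilde O(\lambda)$ (Ahn et al., 2012a). Ghaffari & Zuzic (2022) compute weighted minimum cuts with polylogarithmically many rounds of aggregation. Some other problems, such as maximal independent set, provably need $\Omega(\log\log n)$ rounds at polylogarithmic width (Assadi et al., 2022).

In streams, exact minimum cut needs $\Omega(n^2)$ bits in one pass (Zelke, 2011). For simple unweighted graphs, two passes and $\tilde O(n)$ bits suffice (Rubinstein et al., 2018; Assadi & Dudeja, 2021). Those algorithms use the fact that nontrivial near-minimum cuts of a simple graph contain only $O(n)$ edges in total, which fails with weights. For weighted graphs, Mukhopadhyay & Nanongkai (2020) achieved $\tilde O(n)$ bits with $O(\log n)$ passes. The few-round cut query algorithms of Kenneth-Mordoch & Krauthgamer (2025) give $O(r)$ passes with $n^{1+O(1/r)}$ bits for polynomial weights.

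Several of our ingredients come from earlier work. Rubinstein et al. (2018) use a sparsifier to find candidates that are then checked exactly. Reductions to cuts indexed by two paths appear in Mukhopadhyay & Nanongkai (2020) and Gawrychowski et al. (2021), building on the tree packings of Karger (2000). We obtain such a reduction from the tours of Wolsey (1980). The nearly cyclic structure of crossing near-minimum cuts is classical (Benczúr, 1995), and Lemma 3 is a version of it. The summary used in our second round is a relative-error quantile summary (Cormode et al., 2006). Our lower bound composes gadgets in the style of Zelke (2011). The new points in the upper bounds are the choices of remainder and the proofs that relative estimates of them leave few crossing candidates.

## 3 MINIMUM CUTS IN THREE ROUNDS

For disjoint sets $X,Y$, let $w(X,Y)$ be the total weight of the edges between them, and let $c(S)=w(S,V\setminus S)$. We name a cut by its side that avoids node $n$, and write $\lambda$ for the minimum cut value. A *chain* is a family of nested sets. Throughout, $\epsilon=1/250$. We use the following known result.

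**Theorem 4 (Ahn et al., 2012b; Kapralov et al., 2014).** *Fix $\delta>0$. Using a shared seed, each node of an unweighted graph $G$ can compute a linear sketch of its incident edges, of $\mathrm{polylog}(n)$ bits, with the following property. From the $n$ sketches one computes in polynomial time a weighted graph $H$ such that, with probability $1-1/\mathrm{poly}(n)$, every $S$ satisfies $|c_H(S)-c_G(S)|\le\delta\, c_G(S)$.*

We call $H$ a *$\delta$-sparsifier*. For a weighted graph we apply the theorem to each binary digit of the weights. A sparsifier reveals the connected components, so we assume from now on that $G$ is connected.

**Theorem 5.** *There is a three-round network of width $\mathrm{polylog}(nW)$ that, with probability $1-1/\mathrm{poly}(n)$, outputs $\lambda$ and all minimum cuts of $G$. Its maps are computable in polynomial time.*

The proof uses four lemmas. The first gives the candidate cuts two coordinates.

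**Definition 1 (Fan).** *A fan is given by distinct nodes $o,u_1,\dots,u_p,v_1,\dots,v_q$ of $V\setminus\{n\}$, where $p,q\ge0$. Its cuts are*
$$S(x,y)=\{o\}\cup\{u_1,\dots,u_x\}\cup\{v_1,\dots,v_y\},\qquad 0\le x\le p,\quad 0\le y\le q.$$

**Lemma 1.** *From an $\epsilon$-sparsifier $H$ of $G$ one can compute, in polynomial time, a collection of fans such that each node lies in $O(\log^2 n)$ fans and each minimum cut of $G$ is a cut of some fan.*

*Proof.* Let $\lambda_H$ be the minimum cut value of $H$. Let $\mathcal N$ be the family of cuts with $c_H(S)\le1.1\lambda_H$. It contains every minimum cut of $G$. It has $O(n^3)$ members (Karger & Stein, 1996), which can be listed in polynomial time (Nagamochi et al., 1997).

We use Wolsey's analysis of the Christofides algorithm (Wolsey, 1980; Shmoys & Williamson, 1990). Suppose that $z\ge0$ puts weight at least $2$ on every cut of a graph, and that $d\ge0$ are edge lengths. Then one can find a closed walk through all nodes of length at most $\frac32\sum_e z_ed_e$. Indeed, a minimum spanning tree costs at most $\sum_e z_ed_e$, and correcting its parities costs at most half of this sum.

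Let $z_e$ be $2/\lambda_H$ times the weight of $e$ in $H$. For a nonempty $\mathcal N'\subseteq\mathcal N$, let $d_e$ be the fraction of cuts in $\mathcal N'$ that $e$ crosses. Then $\sum_e z_ed_e\le2.2$, so the walk crosses the cuts of $\mathcal N'$ at most $3.3$ times on average. It crosses each cut a positive even number of times. Hence at least a third of these cuts are crossed exactly twice.

Start the walk at node $n$ and order the other nodes by their first visit. A cut that is crossed twice is an interval of this order. Repeating the construction on the remaining cuts gives $O(\log n)$ orders such that each member of $\mathcal N$ is an interval of one of them.

For each order, form a fan whose center $o$ is the median and whose arms $(u_i)$ and $(v_j)$ list the two halves, moving away from $o$. Then recurse on both halves. Every interval is a cut of one of these fans, and each node lies in $O(\log n)$ fans per order. $\square$

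**Lemma 2.** *Suppose pooling chooses a collection of chains such that each node belongs to the largest set of at most $t$ chains. Then one round of width $\tilde O(t)$ gives the exact value of every cut in every chain.*

*Proof.* Consider a chain $\emptyset=S_0\subset S_1\subset\dots\subset S_m$. The embedding of a node $v\in S_i\setminus S_{i-1}$ records the name of the chain and the index $i$. From the embeddings of its neighbors, $v$ computes
$$w(v,V\setminus S_i)-w(v,S_{i-1}).$$
The sum of these numbers over $v\in S_i\setminus S_{i-1}$ is $c(S_i)-c(S_{i-1})$. $\square$

**Crossing Cuts.** Let $S_1,\dots,S_K$, with $K\ge2$, be cuts of one fan, none containing another. After renumbering, $S_i=S(x_i,y_i)$ with $x_1<\dots<x_K$ and $y_1>\dots>y_K$. Define
$$I=S_1\cap S_K,\qquad O=V\setminus(S_1\cup S_K),\qquad P_i=S_{i+1}\setminus S_i,\qquad Q_i=S_i\setminus S_{i+1}.$$
These $2K$ sets partition $V$. They are nonempty, since $o\in I$, $n\in O$, and the coordinates are strictly monotone. Arrange them in the cyclic order
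$$I,\ P_1,\dots,P_{K-1},\ O,\ Q_1,\dots,Q_{K-1}.$$
Call an edge a *chord* if it joins two distinct parts that are not consecutive in this order.

**Lemma 3.** *If $c(S_i)\le\lambda+\eta$ for all $i$, then the chords have total weight at most $K\eta$.*

*Proof.* The cuts $S_i$ are exactly the $K$ ways of splitting the cycle of parts into two halves. An edge $e$ whose parts are at cyclic distance $d(e)$ therefore crosses exactly $d(e)$ of them. This gives
$$\sum_e w_e\,d(e)\le K(\lambda+\eta).$$
Each of the $2K$ parts has cut value at least $\lambda$, so the edges with $d(e)\ge1$ have total weight at least $K\lambda$. Subtracting gives $\sum_{e:\,d(e)\ge2}w_e\,(d(e)-1)\le K\eta$. $\square$

**Shortlists.** Suppose the cuts of a fan satisfy $c(S)=\kappa(S)+\rho(S)$. Here pooling knows $\kappa(S)$, and the *remainder* $\rho(S)$ is an integer in $[0,n^2W]$. Suppose pooling also knows estimates with
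$$|\hat\rho(S)-\rho(S)|\le\epsilon\,\hat\rho(S).\tag{3}$$
Put $\hat c=\kappa+\hat\rho$. If $\hat\rho(S)=0$, then $c(S)$ is known exactly. The other cuts fall into $O(\log(nW))$ classes
$$\mathcal S_\tau=\{S:\tau\le\hat\rho(S)<2\tau\},\qquad \tau\in\{\tfrac12,1,2,4,\dots\}.$$
The *shortlist* of a nonempty class is
$$\mathcal F_\tau=\Big\{S\in\mathcal S_\tau:\ \hat c(S)\le\min_{T\in\mathcal S_\tau}\hat c(T)+4\epsilon\tau\Big\}.$$

**Lemma 4.** *If $\mathcal S_\tau$ contains a minimum cut, then $\mathcal F_\tau$ contains all minimum cuts in $\mathcal S_\tau$, and every $S\in\mathcal F_\tau$ satisfies*
$$c(S)\le\lambda+8\epsilon\tau\qquad\text{and}\qquad\rho(S)\ge\tau/2.$$

*Proof.* On $\mathcal S_\tau$ we have $|\hat c-c|\le2\epsilon\tau$. So the least value of $\hat c$ on the class lies within $2\epsilon\tau$ of $\lambda$. A minimum cut in the class has $\hat c\le\lambda+2\epsilon\tau$, and is therefore shortlisted. A shortlisted cut has $\hat c\le\lambda+6\epsilon\tau$, and hence $c\le\lambda+8\epsilon\tau$. Finally, $\rho\ge(1-\epsilon)\hat\rho\ge\tau/2$. $\square$

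*Proof of Theorem 5.* **Round 1.** Compute an $\epsilon$-sparsifier by Theorem 4. Pooling constructs the fans of Lemma 1 and writes into each embedding the node's position in each of its fans.

**Round 2.** For disjoint sets $S,X,Y$, checking the contribution of each edge shows that
$$c(S\cup X)+c(S\cup Y)=c(S)+c(S\cup X\cup Y)+2w(X,Y).$$
In a fan, take $S=S(0,y)$, $X=\{u_1,\dots,u_x\}$ and $Y=\{v_{y+1},\dots,v_q\}$. Then $c(S(x,y))=\kappa+\rho$, where
$$\kappa=c(S(0,y))+c(S(x,q))-c(S(0,q)),\qquad \rho=2\sum_{i\le x}w\big(u_i,\{v_{y+1},\dots,v_q\}\big).\tag{4}$$
All sets appearing in $\kappa$ belong to the single chain
$$S(0,0)\subset\dots\subset S(0,q)\subset S(1,q)\subset\dots\subset S(p,q),$$
which we evaluate by Lemma 2.

In the same round, each $u_i$ considers the nonincreasing function $y\mapsto w(u_i,\{v_{y+1},\dots,v_q\})$ and rounds its positive values up to powers of $1+\epsilon$. The rounded function has $O(\log(nW))$ steps, and $u_i$ outputs all of them. Substituting these functions in (4) gives $\rho\le\hat\rho\le(1+\epsilon)\rho$ for all cuts of the fan. Thus (3) holds.

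**Round 3.** Pooling forms the shortlists of all fans. Those that are chains are evaluated by Lemma 2, and the others are discarded. The network outputs the least value among all cuts whose value it knows exactly, together with the cuts attaining it.

Each node lies in $O(\log^2n)$ fans and each fan has $O(\log(nW))$ shortlists, so the width is $\mathrm{polylog}(nW)$.

**Correctness.** Let $S^*$ be a minimum cut, and take a fan that contains it. If $\hat\rho(S^*)=0$, its value is known. Otherwise $S^*\in\mathcal F_\tau$ for some $\tau$, by Lemma 4. It suffices to show that this shortlist is a chain.

If it is not, it contains $S_1=S(x_1,y_1)$ and $S_2=S(x_2,y_2)$ with $x_1<x_2$ and $y_1>y_2$. The nodes $u_1,\dots,u_{x_1}$ lie in $I=S_1\cap S_2$. The nodes $v_{y_1+1},\dots,v_q$ lie in $O=V\setminus(S_1\cup S_2)$. So every edge counted by $\rho(S_1)$ is a chord. Lemmas 3 and 4, with $K=2$ and $\eta=8\epsilon\tau$, give
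$$\tau/2\le\rho(S_1)\le 2\cdot2\eta=32\epsilon\tau.$$
This contradicts $\epsilon=1/250$. $\square$

## 4 MINIMUM CUTS IN FEWER ROUNDS

We first show that fewer rounds force polynomial width, and then match the bound for two rounds.

**Theorem 6.** *Consider a network that, with probability at least $2/3$, outputs either the minimum cut value or a minimum cut of any graph with weights $O(n^4)$. If it has one round, its width is $\Omega(n)$. If it has two rounds, its width is $\Omega(\sqrt n)$.*

**A Communication Game.** The two-round bound comes from a game with parameters $N\ge k$ and $L$. There are $N$ *left positions* and $k$ *right positions*. The following objects are independent.

- Alice holds a uniform matrix $A\in\{0,1\}^{N\times k}$.
- Bob holds a block $Z_e$ of uniform bits for each position $e$, independently across positions.
- A tuple $\beta$ selects one coordinate $\beta_e$ in each block. Given the other entries $\beta_{-e}$, the entry $\beta_e$ is uniform on a set of at least $L$ coordinates.
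- A left position $x^*$ and a right position $y^*$ are chosen uniformly.

Let $\xi_e=Z_e(\beta_e)$. Set $\sigma_e=\xi_e$ at the two chosen positions and $\sigma_e=1-\xi_e$ elsewhere.

Communication is public and happens in the following order. Alice sends $s_A$ bits. Bob sends $s_B$ bits. The pair $(\beta,\sigma)$ is revealed. Alice sends another $s_A$ bits. Finally $Z$ is revealed, which determines $(x^*,y^*)$, and a referee guesses $A_{x^*y^*}$.

**Lemma 5.** *The referee succeeds with probability at most*
$$\frac12+\sqrt{\frac{2s_A}{Nk}}+4\sqrt{\frac{s_B+N+k}{kL}}.$$

The proof is in Appendix A.

*Proof of Theorem 6.* We use two gadgets.

The *encoding* of a binary matrix $Y$ has two nodes $p_a^0,p_a^1$ for each row $a$ and two nodes $q_b^0,q_b^1$ for each column $b$. It contains the edge $p_a^iq_b^j$ exactly when $i\oplus j=Y_{ab}$. Each node has exactly one neighbor in each pair on the other side.

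Suppose a set $X$ consists of some complete row pairs, some complete column pairs, one further node $p$ and one further node $q$. Its degree sum does not depend on $Y$. Neither does its number of internal edges other than $pq$. So the number of edges leaving $X$ is
$$\gamma-2\cdot\mathbf 1[p\text{ and }q\text{ are adjacent}].\tag{5}$$
Here $\gamma$ depends only on the numbers of complete pairs and the dimensions of $Y$, and lies between $0$ and the number of edges of the encoding.

To *tie* a node $v$ to a node $z$, join them by a path of two edges of weight $\Lambda$, through a buffer node private to $v$. No cut of value below $\Lambda$ splits this path. The edges incident to $v$ do not depend on $z$.

**One round.** Encode a uniform $g\times g$ matrix $Y$ with unit weights and pick a uniform entry $(a,b)$. With $\Lambda=2g+1$, tie $p_a^0$ and $q_b^0$ to one new node, and all other encoding nodes to a second new node. The minimum cut value is $2g-2\cdot\mathbf 1[Y_{ab}=0]$.

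The encoding nodes output $4gB$ bits that do not depend on $(a,b)$, and the other outputs do not depend on $Y$. The outputs therefore carry at most $4gB/g^2$ bits of information about $Y_{ab}$ on average. Computing the value thus needs $B=\Omega(g)=\Omega(n)$.

**Two rounds.** Set $g=k$ and $N=L=k^2$, and let
$$M=4Nk,\qquad M'=4N^2M,\qquad Q=2gM',\qquad \Lambda=2Q.$$
Take *spine* nodes $\ell_0,\dots,\ell_N$ and $r_0,\dots,r_k$, with $\ell_0=r_0$ and $\ell_N=r_k$. We view them as a cycle with left links $(\ell_{x-1},\ell_x)$ and right links $(r_{y-1},r_y)$. The graph has three parts.

*Right links.* For a right position $y$, the block $Z_y$ is a $g\times g$ matrix and $\beta_y=(a,b)$ is an independent uniform entry. Encode $Z_y$ with edge weight $M'$. Tie $p_a^0$ and $q_b^{\sigma_y}$ to $r_{y-1}$, and all other nodes of this encoding to $r_y$. The two selected nodes are adjacent exactly when $y=y^*$. So the weight across link $y$ is $Q-2M'\cdot\mathbf 1[y=y^*]$.

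*Left links.* The left blocks are the rows of one $N\times2N$ matrix, and their selected coordinates form a uniform injection $[N]\to[2N]$. Given the others, each $\beta_x$ is uniform on $N+1\ge L$ columns. Encode the matrix with edge weight $M$. For each $x$, tie $p_x^0$ and $q_{\beta_x}^{\sigma_x}$ to $\ell_{x-1}$, and tie the other nodes of these two pairs to $\ell_x$. Tie all unused column pairs to $\ell_N$.

By (5), the weight of this encoding that leaves the nodes tied to $\ell_0,\dots,\ell_{x-1}$ is $M\gamma_x-2M\cdot\mathbf 1[x=x^*]$, for a fixed number $\gamma_x\le4N^2$. Add the edge $\ell_{x-1}\ell_x$ with weight $Q-M\gamma_x\ge Q-M'$.

*Data.* Encode $A$ with unit weights. Tie $p_x^0$ to $\ell_{x-1}$ and $p_x^1$ to $\ell_x$. Tie $q_y^0$ to $r_{y-1}$ and $q_y^1$ to $r_y$.

A cut of value below $\Lambda$ splits no tie, so it is determined by a positive even number of links of the cycle. If these are one left link $x$ and one right link $y$, then by (5) its value is
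$$2Q-2M\cdot\mathbf 1[x=x^*]-2M'\cdot\mathbf 1[y=y^*]+h_{xy},\qquad h_{xy}=\gamma_{xy}-2\cdot\mathbf 1[A_{xy}=0].$$
Here $\gamma_{xy}$ is fixed and $0\le h_{xy}\le2Nk<2M$. This value is below $2Q-2M'$ for $(x^*,y^*)$, and at least $2Q-2M'$ for every other pair. Every remaining cut contains two links of the same side, and so has value at least $2Q-2M'$. Hence $(x^*,y^*)$ gives the unique minimum cut. Given $(x^*,y^*)$, its value determines $A_{x^*y^*}$.

A two-round network now yields a protocol. Alice simulates the nodes of the data encoding, and Bob those of the other encodings. Their first messages are the round-one outputs of these nodes. The edges at all other nodes are determined by $(\beta,\sigma)$. Once this pair is revealed, Alice can send her round-two outputs. Once $Z$ is revealed, the referee can finish the simulation.

We have $s_A,s_B\le nB$, so Lemma 5 gives $nB=\Omega(k^3)$. The graph has $n=\Theta(k^2)$ nodes and weights $O(k^8)$, and other values of $n$ are reached by adding pendant edges of weight $\Lambda$. Therefore $B=\Omega(\sqrt n)$.

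**Finding a cut.** In either construction, glue two copies of the graph at one of the nodes to which others are tied. The copies are identical except that $Y$, respectively $A$, is complemented in the second. Their minimum cut values differ by $2$. A minimum cut of the union cuts edges only in the cheaper copy, so it reveals the target bit. The number of nodes and the communication at most double. $\square$

**Matching the Lower Bound.** In one round, width $\tilde O(n)$ lets every node output all its edges. For two rounds we use shortlists with a different remainder.

**Theorem 7.** *There is a two-round network of width $\tilde O(\sqrt n)$ that, with probability $1-1/\mathrm{poly}(n)$, outputs $\lambda$ and all minimum cuts.*

*Proof.* Let $b=\lceil\sqrt n\,\rceil$. In round one, each node outputs its $b$ heaviest edges, or all its edges if it has fewer. It also outputs the sketch of Theorem 4.

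Let $F$ be the set of reported edges and $G'=G-F$. The set $F$ does not depend on the seed. By linearity, pooling can subtract it from the sketches and obtain an $(\epsilon/2)$-sparsifier $H'$ of $G'$. It builds the fans of Lemma 1 from $F+H'$. It then forms shortlists using
$$\kappa=c_F,\qquad\rho=c_{G'},\qquad\hat\rho=c_{H'},$$
which satisfy (3).

In round two, we use Lemma 2 to evaluate every shortlist that can be covered by at most $8n/b+4$ chains. This takes width $\tilde O(\sqrt n)$.

It remains to show that a shortlist $\mathcal F_\tau$ containing a minimum cut has such a cover. Otherwise, by Dilworth's theorem, it has $K>8n/b+4$ members, none containing another. Order them as in Lemma 3. They contain $\lfloor(K-1)/4\rfloor\ge 2n/b-3/4$ runs of five consecutive cuts that overlap only at their ends. More precisely, $K\ge\lfloor 8n/b\rfloor+5$, so the number of runs is at least $\lfloor 2n/b\rfloor+1>2n/b$. The parts $P_i,Q_i$ belonging to different runs are disjoint. So in some run these parts have at most $b/2$ nodes in total.

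Rename that run $S_1,\dots,S_5$ and apply Lemma 3 to it, with $\eta=8\epsilon\tau$. Its chords have total weight at most $5\eta$. An edge crossing $S_3$ is a chord, or joins $P_2$ to $P_3$, or joins $Q_2$ to $Q_3$.

Suppose $v\in P_2$ has an edge in $G'$. Then $v$ reported $b$ edges, each at least as heavy as any of its edges in $G'$. At most $b/2$ of these end in $P_1\cup P_2\cup P_3$, so at least $b/2$ are chords. Also, $v$ has at most $b/2$ edges to $P_3$. Hence the weight in $G'$ from $v$ to $P_3$ is at most the weight of the chords at $v$. The same argument applies to $v\in Q_2$ and $Q_3$.

Each chord has two endpoints, so
$$\rho(S_3)\le5\eta+2\cdot5\eta=120\epsilon\tau<\tau/2.$$
This contradicts Lemma 4. $\square$

## A THE COMMUNICATION GAME

We use two standard facts. If $X_1,\dots,X_m$ are independent, then $\sum_iI(X_i;Y)\le I(X_1,\dots,X_m;Y)$. Also, by Pinsker's inequality, the law of $(X,Y)$ is within total variation distance $\sqrt{I(X;Y)}$ of the product of its marginals.

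*Proof of Lemma 5.* By averaging, we may assume the protocol is deterministic. Call its messages $m_1,m_2,m_3$, and let $\Pi=(m_1,m_2,\beta,\sigma,m_3)$.

**The referee does not need $Z$.** Fixing $(\Pi,x^*,y^*)$ imposes one condition on $A$ alone and another on $Z$ alone. So $A$ and $Z$ are independent given these variables. We may therefore assume that the guess is a function of $(\Pi,x^*,y^*)$. Success is then determined by $(A,\beta,m_2,\sigma,x^*,y^*)$.

**The chosen positions are hidden from Alice.** Put $\delta_e=I(\xi_e;m_2,\xi_{-e}\mid A,\beta)$. Given $(A,\beta_{-e})$, the coordinate $\beta_e$ is uniform on at least $L$ values and independent of $(Z,m_2,\xi_{-e})$. The first fact, applied to the bits of $Z_e$, gives
$$\delta_e\le\frac1L\,I(Z_e;m_2,\xi_{-e}\mid A,\beta_{-e})\le\frac1L\,I(Z_e;m_2,\xi\mid A,\beta).$$
Applying it again to the blocks gives
$$\sum_e\delta_e\le\frac{s_B+N+k}{L}.$$

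The bit $\xi_e$ is uniform and independent of $(A,\beta)$. Replacing it by a fresh uniform bit thus moves the law of $(A,\beta,m_2,\xi)$ by at most $\sqrt{\delta_e}$. Hence flipping it moves this law by at most $2\sqrt{\delta_e}$. Flips preserve total variation distance, so flipping two positions $x$ and $y$ moves the law by at most $2\sqrt{\delta_x}+2\sqrt{\delta_y}$.

Consider a modified experiment in which $\sigma_e=1-\xi_e$ at *every* position. Extend the protocol arbitrarily to any new inputs. Averaging over $(x^*,y^*)$, and using concavity and $N\ge k$, shows that the success probabilities in the two experiments differ by at most
$$4\sqrt{\frac{s_B+N+k}{kL}}.$$

**Alice says little about a random entry.** In the modified experiment, $(x^*,y^*)$ is independent of $(A,\Pi)$. Moreover, $\Pi$ is a function of $(m_1,m_3,Z,\beta)$, and $A$ is independent of $(Z,\beta)$. So $I(A;\Pi)\le2s_A$. The average of $I(A_{xy};\Pi)$ over all entries is therefore at most $2s_A/(Nk)$. By Pinsker's inequality and concavity, the success probability in this experiment is at most $\frac12+\sqrt{2s_A/(Nk)}$. $\square$

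## B UNWEIGHTED GRAPHS

Simple graphs admit a two-pass semi-streaming algorithm. Networks of small width still need three rounds on them.

**Theorem 8.** *A two-round network that outputs the minimum cut value, or a minimum cut, of any simple unweighted graph with probability at least $2/3$ has width $\Omega(n^{1/8})$.*

*Proof.* We modify the two-round construction of Theorem 6. Let $N=k$, $L=g^2$ and $M=M'=4k^2$, with $Q=2gM$ and $\Lambda=2Q$. Build the left links in the same way as the right links, each from its own $g\times g$ block. Keep the data encoding.

The cut $(x^*,y^*)$ has value $2Q-4M+h_{x^*y^*}<2Q-2M$. Every other cut has value at least $2Q-2M$. So the minimum cut value again reveals $A_{x^*y^*}$.

We now remove the weights. Replace each of Bob's nodes by $2k$ twins, each tied to the same spine node as the original. Replace each of his edges, of weight $4k^2$, by the complete bipartite graph between the two sets of twins. Replace each edge $uv$ of weight $\Lambda$ by a clique of $\Lambda$ new nodes, all adjacent to both $u$ and $v$. This last gadget is $\Lambda$-edge-connected, so the cuts of value below $\Lambda$ keep their values.

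Alice's and Bob's nodes still do not see $(\beta,\sigma)$, and this pair determines the edges at all other nodes. Alice has $4k$ nodes and Bob has $16k^2g$. By Lemma 5, a network of width $B$ succeeds with probability at most
$$\frac12+O\Big(\sqrt{B/k}+\sqrt{kB/g}\Big).$$
This is below $2/3$ for $k=CB$ and $g=CkB$, where $C$ is a large constant. The graph has $O(k^2g\Lambda)=O(B^8)$ nodes, and any larger size is reached by enlarging one clique. The gluing argument from Theorem 6 handles networks that output a cut. $\square$

We do not determine the optimal exponent for unweighted graphs. By Theorem 7 it lies between $1/8$ and $1/2$.

## C GRAPH STREAMS

In each pass, every edge appears once with its weight, in an arbitrary order. We bound memory and do not optimize running time.

**Theorem 9.** *The minimum cut value and a minimum cut of a weighted graph can be computed deterministically in three passes with $\tilde O(n)$ bits, and in two passes with $\tilde O(n^{3/2})$ bits. Any randomized two-pass algorithm that computes either of them with probability at least $2/3$ uses $\Omega(n^{3/2})$ bits, even for weights $O(n^4)$.*

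*Proof.* For fixed accuracy, a sparsifier can be computed deterministically in one pass and $\tilde O(n)$ bits by merging and reducing (McGregor, 2014). The orders in Lemma 1 can then be found by exhaustive search within the same space.

The total size of all fans is $O(n\log^2n)$. A chain in a fan of $m$ nodes has at most $m$ cuts. Each is stored as a pair $(x,y)$, and its value is computed in one pass with one counter. Membership in a shortlist can be tested from the stored summaries, so a shortlist that is too large to be evaluated is discarded without being stored.

*Three passes.* We follow the proof of Theorem 5, with one pass per round. It remains to maintain the functions $y\mapsto w(u_i,\{v_{y+1},\dots,v_q\})$ in the second pass.

Each edge contributes a nonincreasing function with one step. Merge these functions as in a binary counter. After each addition, round positive values up to powers of $1+\epsilon/(2\lceil\log_2n\rceil)$. At any time we store $O(\log n)$ functions for each node and fan, each with $\mathrm{polylog}(nW)$ steps. Each edge takes part in at most $\lceil\log_2n\rceil$ roundings. So the sum of the stored functions overestimates the true function by a factor of at most $e^{\epsilon/2}\le1+\epsilon$, as required.

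*Two passes.* We follow the proof of Theorem 7. In the first pass, keep the $b$ heaviest edges seen at each node. An edge that is on neither endpoint's list is fed to the sparsifier. Such an edge never returns to a list, so we obtain $F$ and a sparsifier of $G-F$. The second pass evaluates $\tilde O(\sqrt n)$ chains per fan, using $\tilde O(n^{3/2})$ counters.

*Lower bound.* Present the two-round instance of Theorem 6 with Alice's encoding first, Bob's encodings second, and all other edges last. An algorithm with $s$ bits of memory gives a protocol with $s_A=s_B=s$. Its messages are the memory states after Alice's edges in the first pass, after Bob's edges in the first pass, and after Alice's edges in the second pass. The rest of the computation can be simulated from the revealed variables. Lemma 5 gives $s=\Omega(k^3)=\Omega(n^{3/2})$. $\square$
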